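# A short convergence proof for the barrier-based smoothing proximal point algorithm for monotone NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua and Li proved that their smoothing proximal point algorithm converges for every solvable, continuous, monotone nonlinear complementarity problem (NCP) over a closed convex cone with nonempty interior in a Euclidean space. They assume that the barrier yields a smoothing approximation and satisfies a second-order bound, that the parameters obey certain boundedness conditions, and that the scaled residuals are summable. We give a short, self-contained proof under the same hypotheses. The mean value theorem shows that the smoothed projection satisfies the variational inequality of the exact projection, up to a constant times the square of the smoothing parameter. This error is summable along the iterates, and convergence follows by expanding one squared norm. The proof uses no maximal monotonicity, resolvents or set-valued analysis.

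*Key words and phrases.* nonlinear complementarity problem, smoothing approximation, proximal point algorithm, quasi-Fejér sequence.

## 1. Introduction

Let $\mathbb E$ be a finite dimensional Euclidean space, let $K\subseteq\mathbb E$ be a closed convex cone with nonempty interior and dual cone $K^\sharp$, and let $F:\mathbb E\to\mathbb E$ be continuous. The *nonlinear complementarity problem* $\mathrm{NCP}_K(F)$ asks for a point $x$ with

$$x\in K,\qquad F(x)\in K^\sharp,\qquad \langle x,F(x)\rangle=0.$$

These conditions imply the variational inequality

$$x\in K,\qquad \langle F(x),y-x\rangle\ge 0\quad\forall y\in K,\tag{1}$$

and the choices $y=0$ and $y=2x$ give the converse. Our concern is the case where $F$ is *monotone*; i.e., $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.

Chua and Li [6] solve this problem through the normal map equation $F(\mathrm{Proj}_K(z))+z-\mathrm{Proj}_K(z)=0$. Given a barrier $f$ for $K$ and a parameter $\mu>0$, they replace the Euclidean projection $\mathrm{Proj}_K(z)$ with the solution $x=p(z,\mu)$ of

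$$x+\mu\nabla f(x/\mu)=z,\qquad x\in\mathbf{int}(K).\tag{2}$$

They then add a proximal term and drive $\mu$ to zero. Their main result [6, Corollary 4.2], stated in full as Corollary 4.1 below, gives convergence for solvable monotone problems when $p$ is a smoothing approximation of $\mathrm{Proj}_K$, the parameters and residuals are suitably controlled, and

$$\vartheta:=\frac14\sup_{u\in\mathbf{int}(K)}\big\langle\nabla f(u)-\nabla^2f(u)u,\;(\nabla^2f(u))^{-1}\nabla f(u)-u\big\rangle<\infty.\tag{3}$$

The proof in [6], which is the only earlier one we know, treats $\mu$ as an additional unknown. It constructs set-valued operators on $\mathbb E\times\mathbb R$ with a weighted inner product. It shows that they are maximal monotone, using the characterizations of Löhne and Minty and a description of normal cones by limits of barrier gradients. Finally, it extends Rockafellar's convergence theorem [13] to nonlinear proximal terms.

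We treat the smoothing as an error instead. All that we need to know about $p$ is that

$$p(z,\mu)\in K\quad\text{and}\quad\langle z-p(z,\mu),\,y-p(z,\mu)\rangle\le\vartheta\mu^2\qquad\forall z\in\mathbb E,\ \mu>0,\ y\in K.\tag{4}$$

With zero on the right, this is the usual characterization of $\mathrm{Proj}_K(z)$. Taking $y$ to be a solution controls the distance from the iterates to that solution. Taking $y$ arbitrary shows that limit points satisfy (1). This second use replaces maximality, so the operators on $\mathbb E\times\mathbb R$ need not be constructed at all.

The ingredients have precedents. The derivative in our proof of (4) is the Jacobian calculation of [6, Proposition 4.2] along one segment, and (4) is a special case of the monotonicity obtained there. In terms of $f$, (4) reads $\langle\nabla f(u),y-u\rangle\le\vartheta$, an inequality due to Nesterov and Nemirovskii [11] for self-concordant barriers. Chua and Hien [5] and Hien and Chua [9] use the barrier parameter to bound the smoothing error over general convex sets, in their analyses of continuation methods. Barriers were combined with proximal steps before [6]; see, e.g., [10].

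Our treatment of the iterates is the classical quasi-Fejér argument [7, 13]. It is closest to the analysis of proximal methods with $\varepsilon$-enlargements, introduced by Burachik, Iusem and Svaiter [2]; see also [1, Theorem 3.1]. Our contribution is the reduction of the theorem of Chua and Li to this argument through (4). The proof of Corollary 4.1 invokes no result from these works.

Section 2 contains an elementary lemma on inexact proximal steps, Section 3 proves (4), and Section 4 combines the two. The whole proof consists of Lemma 2.1, Proposition 3.1 and Theorem 4.1. Section 5 applies the result to symmetric cones. For completeness, Appendix A recovers the auxiliary Hilbert space theorem of [6], which our proof does not need.

## 2. Proximal point algorithm

An exact proximal step for a monotone problem has the form $x_{k+1}+v_k=x_k$, where $\langle v_k,x_{k+1}-x_*\rangle\ge0$ for every solution $x_*$. The following standard estimate allows an error in both relations.

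**Lemma 2.1** (cf. [7, 13]). *Let $x_*$ and $x_k,v_k,e_k$, $k\ge0$, be vectors in a real inner product space, and let $\varepsilon_k\ge0$. Suppose that*

$$x_{k+1}+v_k=x_k+e_k\quad\text{and}\quad\langle v_k,x_{k+1}-x_*\rangle\ge-\varepsilon_k\qquad\forall k,$$

*and that $\sum_k(\|e_k\|+\sqrt{\varepsilon_k})<\infty$. Then $\{\|x_k-x_*\|\}$ converges and $v_k\to0$.*

*Proof.* Put $d_k=\|x_k-x_*\|$ and $\delta_k=\|e_k\|+\sqrt{2\varepsilon_k}$. Then

$$d_{k+1}^2+\|v_k\|^2\le\|x_{k+1}-x_*+v_k\|^2+2\varepsilon_k=\|x_k-x_*+e_k\|^2+2\varepsilon_k\le(d_k+\delta_k)^2.$$

Hence the nonnegative sequence $d_k+\sum_{j\ge k}\delta_j$ is nonincreasing, so $\{d_k\}$ converges. It follows that $\|v_k\|^2\le(d_k+\delta_k)^2-d_{k+1}^2\to0$. $\square$

## 3. Smoothing approximation

As in [6], a *barrier* is a twice differentiable convex function $f:\mathbf{int}(K)\to\mathbb R$ that has positive definite Hessians and tends to $\infty$ at every boundary point of $K$.

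Equation (2) says that $x$ is a critical point of the strictly convex function $\frac12\|x-z\|^2+\mu^2f(x/\mu)$ on $\mathbf{int}(K)$. This function tends to $\infty$ at the boundary, and also as $\|x\|\to\infty$ because $f$ has an affine minorant. It therefore has exactly one critical point, and $p(z,\mu)$ is well defined.

The map $p$ is called the *smoothing approximation derived from $f$* when it is continuously differentiable and $p(z,\mu)\to\mathrm{Proj}_K(z)$ as $\mu\to0^+$ for each $z$. We use only the latter property.

**Proposition 3.1.** *If the barrier $f$ satisfies (3) and $p$ is the smoothing approximation derived from $f$, then (4) holds.*

*Proof.* Fix $z\in\mathbb E$, $y\in K$ and $\mu,\nu>0$. Put $x=p(z,\mu)$, $x'=p(y,\nu)$, $h=x'-x$ and $\tau=\nu-\mu$. For $t\in[0,1]$, define

$$u_t=\frac{x+th}{\mu+t\tau}\in\mathbf{int}(K),\qquad\psi(t)=(\mu+t\tau)\langle\nabla f(u_t),h\rangle.$$

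By (2), $\psi(0)=\langle z-x,h\rangle$ and $\psi(1)=\langle y-x',h\rangle$.

Write $H=\nabla^2f(u_t)$ and $g=\nabla f(u_t)-Hu_t$, so that (3) gives $\langle g,H^{-1}g\rangle\le4\vartheta$. Since $(\mu+t\tau)\frac{d}{dt}u_t=h-\tau u_t$, we have

$$\psi'(t)=\langle Hh,h\rangle+\tau\langle g,h\rangle=\Big\|H^{1/2}h+\frac\tau2H^{-1/2}g\Big\|^2-\frac{\tau^2}4\langle g,H^{-1}g\rangle\ge-\vartheta\tau^2.$$

By the mean value theorem, $\psi(0)\le\psi(1)+\vartheta\tau^2$; i.e.,

$$\langle z-x,x'-x\rangle\le\langle y-x',x'-x\rangle+\vartheta(\nu-\mu)^2.$$

As $\nu\to0^+$, we have $x'\to\mathrm{Proj}_K(y)=y$, which gives (4). $\square$

For the most common barriers, (4) can also be checked without Hessians.

**Example 3.1** (cf. [6, Corollary 3.1]). Suppose that $f(tu)=f(u)-\vartheta\log t$ for all $u\in\mathbf{int}(K)$ and $t>0$. Differentiation at $t=1$ gives $\langle\nabla f(u),u\rangle=-\vartheta$. For $y\in\mathbf{int}(K)$, convexity gives

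$$\langle\nabla f(u),ty-u\rangle\le f(y)-\vartheta\log t-f(u).$$

Dividing by $t$ and letting $t\to\infty$ yields $\langle\nabla f(u),y\rangle\le0$, which extends to all $y\in K$ by continuity. With $x=p(z,\mu)$ and $u=x/\mu$, we conclude that

$$\langle z-x,y-x\rangle=\mu\langle\nabla f(u),y\rangle-\mu^2\langle\nabla f(u),u\rangle\le\vartheta\mu^2.$$

## 4. Smoothing proximal point algorithm

**Algorithm 4.1** (Chua and Li [6]). *The data are $z_0\in\mathbb E$, $\mu_0>0$ and positive numbers $c_k,\gamma_k$ for $k\ge0$. Step $k$ puts $\mu_{k+1}=\gamma_k\mu_k/(1+\gamma_k)$ and takes for $z_{k+1}$ an approximate zero of*

$$\varphi_k(z)=F(p(z,\mu_{k+1}))+z-p(z,\mu_{k+1})+c_k^{-1}\big(p(z,\mu_{k+1})-p(z_k,\mu_k)\big).$$

**Theorem 4.1.** *Let $F$ be continuous and monotone, and suppose that $\mathrm{NCP}_K(F)$ has a solution. Let $p:\mathbb E\times\mathbb R_{++}\to\mathbb E$ be any map satisfying (4) for some constant $\vartheta\ge0$. Suppose that $\{c_k^{-1}\}$ and $\{c_k\gamma_k\}$ are bounded, and that Algorithm 4.1 generates an infinite sequence with*

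$$\sum_{k=0}^\infty c_k\|\varphi_k(z_{k+1})\|<\infty.\tag{5}$$

*Then $x_k:=p(z_k,\mu_k)$ converges to a solution of $\mathrm{NCP}_K(F)$.*

*Proof.* Put $w_k=F(x_k)+z_k-x_k$, $e_k=c_k\varphi_k(z_{k+1})$ and $\varepsilon_k=\vartheta c_k\mu_{k+1}^2$. The definition of $\varphi_k$ gives

$$x_{k+1}+c_kw_{k+1}=x_k+e_k,$$

while (4) gives $x_k\in K$ and

$$\langle w_k,x_k-y\rangle\ge\langle F(x_k),x_k-y\rangle-\vartheta\mu_k^2\qquad\forall y\in K.\tag{6}$$

The sequence $\gamma_k=c_k^{-1}(c_k\gamma_k)$ is bounded, so $\mu_k\to0$ at least geometrically. Moreover $\varepsilon_k\le\vartheta c_k\gamma_k\mu_k^2$, because $\gamma_k\le(1+\gamma_k)^2$. Together with (5), this shows that $\sum_k(\|e_k\|+\sqrt{\varepsilon_k})<\infty$.

Let $x_*$ be any solution. By monotonicity and (1),

$$\langle F(x_k),x_k-x_*\rangle\ge\langle F(x_*),x_k-x_*\rangle\ge0,$$

so (6) gives $\langle c_kw_{k+1},x_{k+1}-x_*\rangle\ge-\varepsilon_k$. By Lemma 2.1, $\{\|x_k-x_*\|\}$ converges and $c_kw_{k+1}\to0$. Since $\{c_k^{-1}\}$ is bounded, $w_k\to0$.

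In particular, $\{x_k\}$ is bounded, so a subsequence converges to some $\bar x\in K$. Passing to the limit in (6) along this subsequence gives $0\ge\langle F(\bar x),\bar x-y\rangle$ for every $y\in K$. Thus $\bar x$ is a solution, by (1). We may therefore take $x_*=\bar x$ above. The sequence $\{\|x_k-\bar x\|\}$ then converges and has a subsequence tending to zero, so $x_k\to\bar x$. $\square$

**Corollary 4.1** (Chua and Li [6, Corollary 4.2]). *Let $F$ be continuous and monotone, and suppose that $\mathrm{NCP}_K(F)$ has a solution. Let $p$ be the smoothing approximation derived from a barrier satisfying (3). Suppose that $\{c_k^{-1}\}$, $\{\gamma_k\}$ and $\{c_k\gamma_k\}$ are bounded, and that Algorithm 4.1 generates an infinite sequence satisfying (5). Then $p(z_k,\mu_k)$ converges to a solution of $\mathrm{NCP}_K(F)$.*

*Proof.* Combine Proposition 3.1 and Theorem 4.1. $\square$

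## 5. Symmetric cone complementarity problem

In [6, Section 5], condition (3) is verified for a class of Chen–Mangasarian smoothing functions [4] by computing Jacobians of Löwner operators. Condition (4) can be verified without differentiation.

Let $\mathbb E$ be a Euclidean Jordan algebra of rank $r$, with unit $\mathbf 1$ and an associative inner product, and let $K$ be its cone of squares. We use two standard facts [8, Chapter III]. First, $K^\sharp=K$. Second, every $z$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_ia_i$, in which the $\lambda_i$ are real and the $a_i\in K$ are mutually orthogonal idempotents with sum $\mathbf 1$.

For a probability density $\rho$ on $\mathbb R$ with finite first moment, the Chen–Mangasarian smoothing is

$$p(z,\mu)=\mu\sum_{i=1}^rq(\lambda_i/\mu)\,a_i,\qquad\text{where}\quad q(s)=\int_{-\infty}^s(s-t)\rho(t)\,dt.\tag{7}$$

**Proposition 5.1.** *If $\rho$ is even and $\rho(t)=O(t^{-3})$ as $t\to\infty$, then the map (7) satisfies (4) for some $\vartheta\ge0$.*

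*Proof.* The function $q$ is continuous and nonnegative. Since $\rho$ is even,

$$q(-s)=\int_s^\infty(t-s)\rho(t)\,dt\qquad\text{and}\qquad q(s)=s+q(-s).$$

Thus $q(-s)=O(1/s)$ and $q(s)=O(s)$ as $s\to\infty$. The even function $q(s)q(-s)$ is therefore bounded, say by $M$.

Both $x=p(z,\mu)$ and $x-z=\mu\sum_iq(-\lambda_i/\mu)a_i$ lie in $K=K^\sharp$. Hence, for $y\in K$,

$$\langle z-x,y-x\rangle\le\langle x-z,x\rangle=\mu^2\sum_{i=1}^rq(\lambda_i/\mu)\,q(-\lambda_i/\mu)\,\|a_i\|^2\le M\|\mathbf 1\|^2\mu^2.\qquad\square$$

Assumptions (A1) and (A4) of [6] imply the hypotheses on $\rho$. So Theorem 4.1 also contains the convergence result for symmetric cones, [6, Corollary 5.1].

## 6. Conclusion

The hypotheses of Chua and Li on the barrier are needed only to obtain inequality (4). Under their conditions on the parameters and residuals, this inequality makes the algorithm a proximal point iteration with summable errors. For a continuous, monotone and solvable problem, it both bounds the iterates and identifies their limit as a solution.

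## References

[1] E. E. A. Batista, G. C. Bento, and O. P. Ferreira, *Enlargement of monotone vector fields and an inexact proximal point method for variational inequalities in Hadamard manifolds*, arXiv:1511.08301.

[2] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal. **5** (1997), 159–180.

[3] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.

[4] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl. **5** (1996), 97–138.

[5] C. B. Chua and L. T. K. Hien, *A superlinearly convergent smoothing Newton continuation algorithm for variational inequalities over definable sets*, SIAM J. Optim. **25** (2015), 1034–1063.

[6] C. B. Chua and Z. Li, *A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones*, SIAM J. Optim. **23** (2013), 745–769. Statement numbers refer to the preprint revised on 1 December 2012.

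[7] P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications (D. Butnariu, Y. Censor, and S. Reich, eds.), Elsevier, Amsterdam, 2001, pp. 115–152.

[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.

[9] L. T. K. Hien and C. B. Chua, *A global linear and local superlinear/quadratic inexact non-interior continuation method for variational inequalities*, arXiv:1802.02563.

[10] A. Kaplan and R. Tichatschke, *Proximal methods in view of interior-point strategies*, J. Optim. Theory Appl. **98** (1998), 399–429.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[12] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

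[13] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

## Appendix A. The Hilbert space theorem of Chua and Li

Lemma 2.1 also yields [6, Theorem 2.3], by the argument of Rockafellar [13] and Opial [12] written without resolvents. Nothing above depends on this appendix.

Recall that a monotone set-valued map $B$ is *maximal* if $b_0\in B(a_0)$ whenever $\langle a-a_0,b-b_0\rangle\ge0$ for all $(a,b)$ in the graph of $B$.

**Theorem A.1.** *Let $\mathbb H$ be a real Hilbert space, let $T:\mathbb H\rightrightarrows\mathbb H$ have a zero, let $R:\mathbb H\to\mathbb H$, and put $A=TR^{-1}$. Let $C_k$ be linear bijections of $\mathbb H$ such that $\sup_k\|C_k^{-1}\|<\infty$ and each $C_kA$ is maximal monotone. Suppose that $x_k\in\mathbb H$ and $w_{k+1}\in T(x_{k+1})$ satisfy*

$$\sum_{k=0}^\infty\|C_kw_{k+1}+R(x_{k+1})-R(x_k)\|<\infty.$$

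*Then $\{R(x_k)\}$ converges weakly to a zero of $A$.*

*Proof.* Put $u_k=R(x_k)$, so that $w_k\in A(u_k)$ for $k\ge1$. The map $A$ has a zero, namely the image under $R$ of a zero of $T$. For every zero $u$ of $A$, the monotonicity of $C_kA$ gives $\langle C_kw_{k+1},u_{k+1}-u\rangle\ge0$. By Lemma 2.1 with $\varepsilon_k=0$, the sequence $\{\|u_k-u\|\}$ converges and $C_kw_{k+1}\to0$. Hence $w_k\to0$. As the inverse of a bounded linear bijection of $\mathbb H$, the map $C_0$ is bounded [3, Chapter 2], so $C_0w_k\to0$.

The bounded sequence $\{u_k\}$ has a weak subsequential limit. Let $\bar u$ be any such limit. For $(a,b)$ in the graph of $C_0A$, we have $\langle a-u_k,b-C_0w_k\rangle\ge0$, and therefore $\langle a-\bar u,b\rangle\ge0$. By maximality, $0\in C_0A(\bar u)$, so $\bar u$ is a zero of $A$.

If $\hat u$ is another weak subsequential limit, then $\|u_k-\hat u\|^2-\|u_k-\bar u\|^2$ converges, and hence so does $\langle u_k,\bar u-\hat u\rangle$. Its limit equals both $\langle\bar u,\bar u-\hat u\rangle$ and $\langle\hat u,\bar u-\hat u\rangle$, which forces $\hat u=\bar u$. Thus $\{u_k\}$ converges weakly to $\bar u$. $\square$
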